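# Incremental Learning in Diagonal Linear Networks Survives One Exceptional Feature, but Not Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all features are anti-correlated, a diagonal linear network (DLN) with vanishing initialization activates its $d$ coordinates in at most $d$ jumps, and a convex program gives the active set at any time. We ask how many features can be exempted from anti-correlation before this simplicity is lost. With one arbitrary feature, coordinates can be deactivated, but the worst-case number of jumps is $\Theta(d^2)$ and the trajectory can be computed in polynomial time. With two arbitrary features, the worst-case number of jumps is $2^{\Theta(d)}$, and it is PSPACE-hard to decide whether a coordinate is active during a given time interval.

## 1 Introduction

Networks trained from a small initialization often learn in stages, with long plateaus of the loss separated by fast transitions. Diagonal linear networks (DLNs) are among the few models in which these stages are known exactly.

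Berthier (2023) described them for features that are positively correlated with the output and pairwise anti-correlated. In that setting, an active coordinate is never deactivated, and the active set is the support of a weighted non-negative lasso. Weakening the anti-correlation assumption was left as an open problem.

Later works identified the limiting trajectory for general data (Pesme and Flammarion, 2023; Berthier and Pillaud-Vivien, 2026). Their description is recursive: a plateau is found by computing all the previous ones, and there may be exponentially many. It does not say whether the simple behavior extends to data that are almost anti-correlated.

In this paper, we allow $m$ *exceptional* features to be arbitrarily correlated with all the others. We determine the order of the worst-case number of jumps (up to the constant in the exponent when $m\ge2$) and whether the trajectory can be predicted efficiently.

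| Exceptional features | Worst-case number of jumps | Prediction |
|---|---|---|
| $m=0$ (Berthier, 2023) | $d$ | polynomial time |
| $m=1$ | $\Theta(d^2)$ | polynomial time |
| $m\ge 2$ | $2^{\Theta(d)}$ | PSPACE-hard |

For $m=1$, the active set is not monotone, but it contains a monotone subset that controls the deactivations. For $m=2$, we build a binary counter whose levels all communicate through a single coordinate.

Section 2 states the results and Section 3 discusses related work. Sections 4–6 contain the proofs.

*Notations.* Inequalities between vectors are coordinate-wise, and $\operatorname{supp}x=\{i: x_i\neq0\}$. We write $x_+$ and $x_-$ for positive and negative parts. A prime on a function denotes its time derivative, and identities between derivatives hold almost everywhere.

## 2 Main Results

### 2.1 Setting

We regress an output $y$ on the columns $X_1,\dots,X_d$ of a matrix $X$. With $M=X^\top X$ and $r=X^\top y$, the loss is
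$$f(\theta)=\tfrac12\|y\|^2-\langle r,\theta\rangle+\tfrac12\langle\theta,M\theta\rangle .$$
Throughout, $M$ is positive definite. Every such pair $(M,r)$ arises from some data.

The DLN sets $\theta_i=u_i^2/4$ and runs the gradient flow in $u$. This gives
$$\frac{\mathrm d\theta^{(\varepsilon)}_i}{\mathrm dt}=\theta^{(\varepsilon)}_i\big(r-M\theta^{(\varepsilon)}\big)_i,\qquad \theta^{(\varepsilon)}_i(0)=C_i\varepsilon^{k_i},$$
with constants $C_i,k_i>0$. As $\varepsilon\to0$, in the time scale $t=s\log\frac1\varepsilon$, the dynamics are governed by the problem
$$w(s)=k-sr+Mz(s)\ge0,\qquad z(0)=0,\qquad z\text{ continuous and nondecreasing},\qquad \int w_i\,\mathrm dz_i=0 .\tag{1}$$

**Proposition 1.** *For all $r$ and all $k\ge0$, problem (1) has a unique solution. The right derivative $\theta(s)$ of $z$ is piecewise constant, and*
$$\theta(s)=\operatorname{argmin}\{f(\theta):\ \theta\ge0,\ \theta_i=0\text{ if }w_i(s)>0\}.\tag{2}$$
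*The loss decreases strictly at each jump of $\theta$, and no support is visited twice. If $k>0$, then $\theta^{(\varepsilon)}(s\log\frac1\varepsilon)\to\theta(s)$ locally uniformly in $s>0$, away from the jumps.*

This result is essentially known (see Section 3). Appendix A proves the form that we use. Coordinate $i$ is *active* at time $s$ if $\theta_i(s)>0$.

### 2.2 Assumptions

**(A1)** $r>0$: every feature is positively correlated with the output.

**(A2$_m$)** There is a set of at most $m$ *exceptional* indices such that $M_{ij}\le0$ for all $i\ne j$ outside this set. The other indices are called *regular*.

Berthier (2023) assumes (A1) and (A2$_0$).

Multiplying $X_i$ and $k_i$ by the same positive number only rescales $w_i$ and $z_i$ in (1), and it preserves both assumptions. All the results below therefore also hold when $k$ is fixed to $(1,\dots,1)$.

### 2.3 Statement of the Results

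Let $N_m(d)$ be the largest number of jumps of $\theta$ in dimension $d$, over all $k>0$ and all data satisfying (A1) and (A2$_m$). By Berthier (2023, Theorem 1), $N_0(d)\le d$. Orthogonal features give equality.

**Theorem 1.** *Let $d\ge2$.*

1. *With one exceptional feature,*
$$\Big\lfloor\frac{d-1}{3}\Big\rfloor^2\le N_1(d)<\frac{d(d+3)}{2}.$$
*Moreover, at most $d$ of the jumps deactivate a regular coordinate.*
2. *With $m\ge2$ exceptional features,*
$$2^{\lfloor (d-2)/12\rfloor}\le N_m(d)<2^d .$$

No genericity is assumed, so simultaneous activations are covered.

A long trajectory could still be easy to predict. For example, a lasso path can have exponentially many pieces, yet each of its points solves one convex program. We therefore consider the *activity problem*: given rational $M,r,k$, a coordinate $i$ and rational times $s_1<s_2$, all written in binary, decide whether $i$ is active at some time in $[s_1,s_2]$.

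**Theorem 2.** *Under (A1) and (A2$_1$), the whole trajectory can be computed exactly in polynomial time. Under (A1) and (A2$_2$), the activity problem is PSPACE-hard.*

**Remark 1.** The exceptional features must be positively correlated with many others for these effects to occur. If feature $i$ has no positive correlation with another feature, then $\partial_if(\theta)\le-r_i<0$ whenever $\theta\ge0$ and $\theta_i=0$. By (2), it is never deactivated. So if only $p$ features take part in a positive correlation, at most $(d-p+1)2^p$ supports are visited.

**Remark 2.** The exponential behavior is not inherited from the lasso. In the examples of Section 5.3, the path $\operatorname{argmin}_{\theta\ge0}\{f(\theta)+\langle k,\theta\rangle/s\}$ has only $O(d^3)$ pieces.

Indeed, the regular part of $M$ is block diagonal there, with blocks of size two. The support within a block is determined by the signs of four affine functions of $1/s$ and the two exceptional coordinates. Now $O(d)$ planes in $\mathbb R^3$ produce $O(d^3)$ sign patterns, and each support occurs on an interval of $s$.

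## 3 Related Work

*Diagonal linear networks.* Pesme and Flammarion (2023) derived the saddle-to-saddle recursion for data in general position, and bounded its length by $2^d$. Their recursion is the adaptive inverse scale space method of Burger et al. (2013). Berthier and Pillaud-Vivien (2026) proved convergence without general position, and Zhao et al. (2026) treated deeper networks. Berthier (2025) used formulation (1) to extend the connection with the lasso under a monotonicity assumption on its path. Our upper bound covers trajectories that are not monotone.

*Linear complementarity problems.* Pivoting algorithms take linearly many steps when the matrix is positive definite with non-positive off-diagonal entries (Foniok et al., 2009). Lemma 1 below is a form of the classical comparison principle for these matrices (Cottle et al., 2009, Section 3.11). The new step is to apply it to the direction in which the exceptional coordinate goes to infinity.

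*Long paths and hardness.* Mairal and Yu (2012) obtained exponentially long lasso paths by adding features at smaller and smaller scales, a device that we also use. Langlois and Darbon (2025) give an exponential example for a differential inclusion algorithm closely related to (1). Fearnley and Savani (2015) proved PSPACE-hardness for the simplex method by coupling a clock to a circuit, and we follow the same general plan. Related hardness results concern online gradient descent (Chatziafratis et al., 2019) and reflection problems with general matrices (Gamarnik and Katz, 2010). The difficulty here is the sign constraint: $M$ is symmetric, and all but two coordinates can only reinforce one another.

*Hysteresis.* The timers of Section 5 are stop operators, and the gates are one-sided play operators (Krasnosel'skii and Pokrovskii, 1989). The stability estimate in Appendix B is the usual one for reflection in convex sets (Tanaka, 1979).

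## 4 Proof of the Upper Bounds in Theorem 1

Since no support is visited twice, $N_m(d)<2^d$. Now let $m=1$, with exceptional index $d$. Write
$$M=\begin{pmatrix}Z&a\\a^\top&M_{dd}\end{pmatrix},\qquad r=(\rho,r_d),\qquad\theta=(x,\xi).$$
For $J\subset\{1,\dots,d-1\}$, let $\Pi(J,b)$ minimize $\frac12\langle x,Zx\rangle-\langle b,x\rangle$ over the vectors $x\ge0$ supported in $J$. It satisfies $(Zx)_i\ge b_i$ on $J$, with equality on its support.

**Lemma 1.** *If $\operatorname{supp}\Pi(J,b)\subset \hat J$, $\lambda>0$ and $\lambda b\le\hat b$, then $\lambda\Pi(J,b)\le\Pi(\hat J,\hat b)$. Moreover, $\operatorname{supp}\Pi(J,\rho)=J$.*

*Proof.* Let $e=\lambda\Pi(J,b)-\Pi(\hat J,\hat b)$. If $e_i>0$, then $(Ze)_i\le\lambda b_i-\hat b_i\le0$. The off-diagonal entries of $Z$ are non-positive, so
$$0\ge\langle e_+,Ze\rangle\ge\langle e_+,Ze_+\rangle .$$
Hence $e_+=0$. For the second claim, $x_i=0$ would give $(Zx)_i\le0<\rho_i$, which is impossible for $i\in J$. ∎

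Let $s_0=0$ and let $s_1<s_2<\dots$ be the jump times. Write $\theta^j=\theta(s_j)=(x^j,\xi_j)$ and $J_j=\{i<d:w_i(s_j)=0\}$. By (2) and the continuity of $w$,
$$x^j=\Pi(J_j,\rho-\xi_ja),\qquad\operatorname{supp}x^j\subset J_{j+1}.$$

Define $c^j=\Pi(J_j,-a)$, and call its support $\mathcal C_j$ the *core*. If $\xi_j>0$, Lemma 1 gives $\xi_jc^j\le x^j$. If $\xi_j=0$, it gives $\operatorname{supp}x^j=J_j$. In both cases $\mathcal C_j\subset\operatorname{supp}x^j\subset J_{j+1}$, and Lemma 1 then gives $c^j\le c^{j+1}$. Thus the core is always active and never shrinks.

**Lemma 2.** *If $\mathcal C_{j+1}=\mathcal C_j$ and $\partial_df(\theta^j)\ge0$, then $\xi_{j+1}\le\xi_j$ and $\partial_df(\theta^{j+1})\ge0$.*

*Proof.* Let $\hat x=\Pi(J_{j+1},\rho-\xi_ja)$ and $\hat\theta=(\hat x,\xi_j)$. By Lemma 1, $\Delta=\hat x-x^j$ is non-negative, and it is supported in $J_{j+1}$.

Both $\hat x$ and $x^j$ are positive on the common core, so $Z\Delta$ vanishes there. Also, $Zc^{j+1}+a\ge0$ on $J_{j+1}$. Therefore
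$$\langle a,\Delta\rangle\ge-\langle c^{j+1},Z\Delta\rangle=0,\qquad\text{so}\qquad\partial_df(\hat\theta)=\partial_df(\theta^j)+\langle a,\Delta\rangle\ge0 .$$

Suppose that $\xi_{j+1}>\xi_j$. Then $\partial_df(\theta^{j+1})=0$, so coordinate $d$ contributes a non-positive term to
$$\langle\nabla f(\theta^{j+1})-\nabla f(\hat\theta),\ \theta^{j+1}-\hat\theta\rangle .$$
So does each regular coordinate, by the optimality conditions on $J_{j+1}$. This contradicts positive definiteness. Hence $\xi_{j+1}\le\xi_j$.

If $\xi_j=0$, it follows that $\theta^{j+1}=\hat\theta$, which gives the second claim. If $\xi_j>0$, then $w_d(s_{j+1})=0$, and the second claim is an optimality condition of (2). ∎

Call a jump *upward* if it increases $\xi$. After an upward jump, $\partial_df=0$. By Lemma 2, the next upward jump must end with a strictly larger core. The core thus has at least $\nu-1$ elements after the $\nu$-th upward jump, and there are at most $d$ upward jumps.

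Every other jump satisfies $\operatorname{supp}x^j\subset\operatorname{supp}x^{j+1}$. If $\xi_{j+1}=0$, the latter support is all of $J_{j+1}$. Otherwise, Lemma 1 applies with $\lambda=\xi_{j+1}/\xi_j\le1$, because $\lambda(\rho-\xi_ja)\le\rho-\xi_{j+1}a$.

The inclusion is strict. If it were an equality, we would have $\operatorname{supp}\theta^{j+1}\subset\operatorname{supp}\theta^j$, and the loss could not decrease.

So at most $d-1$ jumps precede the first upward jump, and at most $d-\nu$ consecutive non-upward jumps follow the $\nu$-th one. The total is at most
$$d-1+\sum_{\nu=1}^d(1+d-\nu)=\frac{d(d+3)}2-1 .\qquad∎$$

## 5 Proof of the Lower Bounds in Theorem 1

### 5.1 Circuits

We design the examples in an auxiliary model, and then approximate them by DLNs. A *circuit* consists of timers and gates.

Timer $i$ has a drift $b_i\in\mathbb R$, a width $W_i>0$, a mass $\mu_i>0$ and a position $x_i(s)\in[0,W_i]$. The timers interact through one scalar $h$:
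$$x_i=x_i(0)+b_is+h+L_i-U_i,\qquad h=-\sum_i\mu_i\big(x_i-x_i(0)\big).\tag{3}$$
The *regulators* $L_i$ and $U_i$ start at $0$ and are nondecreasing. They increase only when $x_i=0$ and $x_i=W_i$, respectively.

Equations (3) are the gradient flow of a linear function on a box, in the metric $\operatorname{diag}(\mu)+\mu\mu^\top$. They have a unique Lipschitz solution (Brézis, 1973, Theorem 3.1). Eliminating $x$ gives
$$h=-\frac{\sum_i\mu_i(b_is+L_i-U_i)}{1+\sum_i\mu_i}.\tag{4}$$

A timer is *free* if $0<x_i<W_i$. We have $x_i'=b_i+h'$ when it is free, and $x_i'=0$ otherwise. Therefore
$$h'=-\frac{\sum_{i\text{ free}}\mu_ib_i}{1+\sum_{i\text{ free}}\mu_i},\qquad L_i'=(b_i+h')_-\mathbf 1_{x_i=0},\qquad U_i'=(b_i+h')_+\mathbf 1_{x_i=W_i}.\tag{5}$$

The gates are ordered, and they do not act on the timers. Gate $j$ has an input $F_j$ and the output
$$G_j(s)=\max_{0\le\tilde s\le s}F_j(\tilde s)_+ .$$
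The input is a non-positive constant plus a linear combination of $s$, $h$, the regulators and the earlier outputs. The circuit is *cooperative* if all weights on regulators and outputs are non-negative. The weights on $s$ and $h$ are unrestricted.

**Proposition 2.** *Given a rational circuit, a horizon $T$ and an accuracy $\eta>0$, one can compute in polynomial time rational data $M\succ0$, $r>0$, $k>0$ with the following properties. There is one coordinate per regulator, one per gate, and two additional coordinates.*

1. *For $s\in[0,T]$, the corresponding coordinate of $z(s+1)$ is within $\eta$ of each regulator and each output at time $s$.*
2. *For $s\in[0,T]$, the coordinate of gate $j$ is inactive at time $s+1$ whenever $G_j(s)-F_j(s)>\eta$.*
3. *Every positive off-diagonal entry of $M$ either involves an additional coordinate or corresponds to a negative weight in a gate's input. In particular, (A2$_2$) holds if the circuit is cooperative.*

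*If there are no timers and every input has a positive weight on $s$, the additional coordinates can be omitted.*

The proof is in Appendix B.

Suppose that the vector of regulators and outputs fails to be affine on each of $N$ disjoint open intervals. For small $\eta$, the same holds for $z(\cdot+1)$, so $\theta$ has at least $N$ jumps. Adding orthogonal features then raises the dimension to any desired value without removing jumps.

### 5.2 One Exceptional Feature

Let $p=\lfloor(d-1)/3\rfloor$. We use no timers and the following $3p+1$ gates, where $1\le i,j\le p$ and $\rho_i=1+i/(p+1)$:

- gates $O_j$ and $\bar O_j$, with inputs $s-3j$ and $s-3j-1$;
- one gate $G$, with input $s+2\sum_jO_j$;
- gates $Q_i$, with inputs $(1+\rho_i)s-G+2\sum_j\bar O_j$.

Only the output $G$ receives a negative weight, so Proposition 2 yields (A1) and (A2$_1$).

The input of $Q_i$ has slope $\rho_i-2<0$ on each interval $[3j,3j+1]$, and slope $\rho_i$ elsewhere. Hence $Q_i$ stops at time $3j$ and restarts at time $3j+2/\rho_i$. These $p^2$ restart times are distinct, so $N_1(d)\ge p^2$. ∎

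### 5.3 Two Exceptional Features

We build a *clock*, which is a circuit of timers arranged in levels. Each oscillation of $h$ made by one level causes the next level to make two smaller oscillations.

Fix integers $n,P\ge1$ and set
$$A_j=4+2(n-j),\qquad K=2A_0+22,\qquad c_j=PK^{n-j},\qquad T=c_{-1}.$$
We write $O^*(x)$ for a quantity bounded by $2^{\operatorname{poly}(n,P)}|x|$, uniformly in a small parameter $\alpha$. In the end we take $\alpha=2^{-\operatorname{poly}(n,P)}$, with a large enough polynomial.

A timer of *level* $j$, *size* $\omega$ and *weight* $a$ has width $\alpha^j\omega$ and mass $\alpha a$. It is *rising* if its drift is $\alpha^j$, and *falling* if its drift is $-\alpha^j$. We measure its position and velocity in units of $\alpha^j$. It is *at rest* when it lies at the endpoint toward which it drifts.

Each level $j\in\{0,\dots,n-1\}$ has six timers, three for each of the triples
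$$(t_1,t_2,t_3)=c_j(2,6,7)\qquad\text{and}\qquad(t_1,t_2,t_3)=c_j(9,\,9+A_j,\,10+A_j).\tag{6}$$
Two of the three are rising, with weight $2$ and sizes $t_1$ and $t_3$. The third is falling, with weight $4$ and size $3c_{j-1}+t_2$. The level is *armed* when its rising timers are at $0$ and its falling timers are at their values of $t_2$.

Level $n$ has $P$ rising timers, with weight $2$ and sizes $1,\dots,P$. We also add a *probe* timer, with drift $0$, mass $\alpha$ and width $\alpha^{n+2}$. At time $0$, level $0$ is armed, the other levels are at rest, and the probe is at $0$.

Note that every rising timer of level $j$ has size at most $c_{j-1}/2-1$, and every falling one has size less than $3.5\,c_{j-1}$.

Let $g_j$ be the total weight of the free falling timers of level $j$, minus that of its free rising timers. It is an even integer. Level $j$ *leads* if $j$ is the smallest index with $g_j\ne0$. By (5), $h'=0$ if no level leads, and
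$$h'=\alpha^{j+1}\big(g_j+O^*(\alpha)\big)\qquad\text{if level $j$ leads}.\tag{7}$$
So, unless an endpoint blocks it, a timer of level $j$ has the following velocity:

- **(a)** $\pm1+O^*(\alpha)$, if no level $i<j$ leads;
- **(b)** $\pm1+g_{j-1}+O^*(\alpha)$, if level $j-1$ leads;
- **(c)** at least $1/\alpha$ in magnitude, with the sign of $g_i$, if a level $i\le j-2$ leads.

A *pulse* of level $j$ is an interval during which level $j$ leads, first with $g_j=2$ (the *up phase*) and then with $g_j=-2$ (the *down phase*).

**Proposition 3.** *The clock behaves as follows.*

1. *Level $0$ emits two pulses. For $1\le j<n$, level $j$ emits two pulses after each pulse of level $j-1$. Their start, turning and end times are given by (6) up to $O^*(\alpha)$, counted from the end of that pulse, or from time $0$ if $j=0$. We say that they have types $(j,0)$ and $(j,1)$.*
2. *Each pulse of level $i$ is immediately followed by a* tail, *in which levels $\min(i+2,n),\dots,n$ lead in turn, with negative $g$. The tail ends before the next pulse starts. No level leads outside pulses and tails.*
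3. *At the end of each pulse of level $n-1$, all timers of level $n$ are at $0$.*

*Proof.* We first check that the announced events do not overlap. Since $\sum_{l\ge i}c_l/2<0.6\,c_i$, all pulses descending from a pulse of level $i$ finish within $0.6\,c_i$ of its end. The two pulses in (6) are separated by $2c_j$. Hence, after a pulse of level $i$ ends, no pulse of level at most $i$ starts within time $c_i$, and no pulse at all starts within time $2c_{i+1}-O^*(\alpha)$.

For $i\le n-2$, a tail in which each level $l$ leads for less than $c_{l-1}/2$ lasts less than $c_{i+1}$. For $i=n-1$, it lasts less than $c_{n-1}/2$. In both cases it ends in time.

We now determine $g_j$ on the whole time axis, by induction on $j$. Rules (a)–(c) for level $j$ involve only $g_0,\dots,g_{j-1}$, so the induction is not circular.

Under rule (a), the timers of an armed level come to rest at the six times (6), up to $O^*(\alpha)$. Thus $g_j$ takes the successive values $0,2,-2,0,2,-2,0$. This settles level $0$. For $j\ge1$, there are two kinds of events to consider.

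*A pulse of level $j-1$.* Its up phase lasts at least $4c_{j-1}-O^*(\alpha)$. By (b), all timers of level $j$ have velocity at least $1-O^*(\alpha)$, so they reach their upper endpoints.

The down phase lasts $c_{j-1}+O^*(\alpha)$. The rising timers have velocity $-1+O^*(\alpha)$, so they reach $0$. The falling timers have velocity $-3+O^*(\alpha)$, so they finish at $t_2+O^*(\alpha)$.

Rule (a) then holds for a time at least $c_{j-1}$. If $j<n$, the level is armed up to $O^*(\alpha)$, so it emits its two pulses and comes to rest. If $j=n$, its timers climb from $0$, which gives the tail.

*A pulse of level $i\le j-2$.* By (c), its down phase sends all timers of level $j$ to $0$. By (b) and (c), they stay there while levels $i+2,\dots,j-1$ lead with $g\le-2$. Afterwards (a) applies. The falling timers remain at rest and the rising ones climb. So $g_j\le-2$ for a time less than $c_{j-1}/2$, after which the level is at rest.

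At all other times, rule (a) keeps level $j$ at rest. The timing error at level $j$ is at most a constant multiple of that at level $j-1$, plus $O^*(\alpha)$. It therefore remains $O^*(\alpha)$ through all levels. ∎

*Proof of the lower bound on $N_2(d)$.* Let $n=\lfloor(d-2)/12\rfloor$. The case $n=0$ is trivial. Remove level $n$ and the probe, which does not affect the proof above for levels $0,\dots,n-1$. There remain $6n$ timers, and hence $12n$ regulators.

The function $h$ has a strict local maximum in each of the $2^n$ pulses of level $n-1$. By (4), the regulators are not all affine on any of these pulses. Proposition 2 gives a DLN with $12n+2$ features that satisfies (A1) and (A2$_2$) and has at least $2^n$ jumps. This completes the proof of Theorem 1. ∎

## 6 Proof of Theorem 2

Under (A1) and (A2$_1$), we run the construction in Appendix A. It has $O(d^2)$ steps by Theorem 1. Each step solves the convex quadratic program (2), which takes polynomial time (Kozlov et al., 1980). It then applies to $(s,w)$ a linear map whose coefficients have bit length polynomial in that of $(M,r)$. Bit lengths thus grow additively, and the total time is polynomial.

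For hardness, we reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973). We attach cooperative gates to the clock, with $n$ equal to twice the number of variables. The integer $P$ is chosen to exceed all waveform breakpoints below, and is polynomial in the size of the formula. The polynomials hidden in $O^*$ and in $\alpha$ now depend on that size.

The main obstacle is that large pulses overwrite any information stored at a small scale. We therefore build gates that stay constant during prescribed periods.

### 6.1 Signals Provided by the Clock

Write $H=h/\alpha^{n+1}=u-v$, where $u=\int_0^s(H')_+$ and $v=\int_0^s(H')_-$. Set $D_j=2c_j\alpha^{j-n}$.

By (7), $|H'|\ge1/\alpha$ during every pulse. In a pulse of level $j$, $H$ rises by $aD_j$ and then falls by $D_j$, up to relative errors $O^*(\alpha)$. Here $a=4$ for type $(j,0)$, and $a=A_j$ for type $(j,1)$. Outside up phases, $H'\le0$.

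Each pulse of level $n-1$ has an *address* $\beta=(\beta_0,\dots,\beta_{n-1})\in\{0,1\}^n$, which lists the types of its ancestors and its own type. Its *window* runs from its end to the start of the next pulse, or to $T$. We write $\tau$ for the time elapsed in a window.

An *$\ell$-period* runs from the start of a pulse of type $(\ell,1)$ to the start of the next pulse of level less than $\ell$, or to $T$. A window lies in an $\ell$-period exactly when $\beta_\ell=1$.

We use the following signals.

- For $1\le p\le P$, let $R_p=U/\alpha^n$, for the timer of level $n$ and size $p$.
- For $\ell<n$, let $E_\ell=L/\alpha^{n+1}$ and $Y_\ell=U/\alpha^\ell$, for the rising timer of level $\ell$ and size $9c_\ell$.
- For $\ell<n$, let $v_\ell=v-\dfrac{u}{A_\ell-1}+A_0E_\ell$.

By (5) and Proposition 3, $E_\ell$ is constant in up phases, in windows and in $\ell$-periods. In a window, up to $O^*(\alpha)$, the increments are
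$$\Delta R_p=(\tau-p)_+,\qquad\Delta v=\Delta v_\ell=2\sum_{p=1}^P\min(\tau,p).\tag{8}$$

The signal $v$ is not a regulator. However, $h$ is monotone on each of $O^*(1)$ intervals, and the probe has width $\alpha^{n+2}$. The lower regulator of the probe, divided by $\alpha^{n+1}$, is therefore $v+O^*(\alpha)$. We argue with $v$ and make this substitution at the end. Since $u=v+H$, the signal $v_\ell$ then puts non-negative weights on all regulators.

**Lemma 3.** *Let $t$ be the start of the window with address $\beta$. Let $V=v$, or $V=v_\ell$ with $\beta_\ell=0$. Then $V(t)-V(s)\ge\alpha^{-1/2}(t-s)$ for all $s\in[0,t]$.*

*Proof.* In the down phase ending at $t$, we have $V'\ge1/\alpha$. For earlier $s$, it is enough to show $V(t)-V(s)\ge D_{n-1}/A_0$, because this exceeds $\alpha^{-1/2}T$. This is clear for $V=v$.

The signal $v_\ell$ decreases in up phases and nowhere else. Consider its net gain over a pulse of level $i$.

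- If $i\ge\ell$ and the type is not $(\ell,1)$, then $a\le A_\ell-2$. The gain is at least $D_i/A_0$.
- If $i<\ell$, the timer defining $E_\ell$ reaches $0$ within the first third of the down phase. From then on, $E_\ell'\ge(\frac12-O^*(\alpha))|H'|$, so $E_\ell$ gains at least $D_i/4$. The gain of $v_\ell$ is at least $D_i(1-A_0/5+A_0/4-O^*(\alpha))\ge D_i$.
- If the type is $(\ell,1)$, then $v_\ell$ loses at most $D_\ell$.

Since $\beta_\ell=0$, any pulse of type $(\ell,1)$ before $t$ is followed, still before $t$, by a pulse of level less than $\ell$. That pulse gains at least $D_{\ell-1}\ge2^nD_\ell$, which covers all the losses. The last pulse before $t$ supplies the remaining $D_{n-1}/A_0$. ∎

### 6.2 Standard Gates

A *waveform* is a continuous piecewise linear function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and breakpoints in $\{1,\dots,P\}$. Let $\kappa_p$ be its change of slope at $p$. The *data* $S$ of a gate is a non-negative combination of earlier outputs.

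The *standard gate* with waveform $\varphi$ and data $S$ has input
$$F=S+\lambda V+\sum_{p=1}^P(2\lambda+\kappa_p)R_p+\big(\varphi'(0^+)-2\lambda P\big)s .$$
We take $V=v$ by default. If instead $V=v_\ell$, we say that the gate is *guarded by* $\ell$. We choose
$$\lambda=\max\Big(2(\Lambda+1)A_0^2,\ \max_p|\kappa_p|\Big),\qquad\text{where }\Lambda\text{ satisfies }S'\le\Lambda(1+|H'|).$$

Such a $\Lambda$ can be computed recursively. Indeed, every gate satisfies $G'\le(F')_+$, and the signals $s,v,v_\ell,R_p,Y_\ell$ have derivatives at most $(1+A_0)(1+|H'|)$. We will use polynomially many gates, with polynomially bounded waveform slopes and data weights. Thus all the numbers $\lambda$ and $\Lambda$ are $O^*(1)$ and independent of $\alpha$, and errors of size $O^*(\alpha)$ remain so throughout the circuit.

**Lemma 4.** *Let $G$ be a standard gate.*

1. *Suppose that $G$ is unguarded, or is guarded by $\ell$ with $\beta_\ell=0$. Let $t$ be the start of window $\beta$. Then $G(t)-G(s)\ge t-s$ for $s\le t$, and within the window,*
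$$\Delta G(\tau)=\max_{0\le\tilde\tau\le\tau}\big(\varphi(\tilde\tau)+\Delta S(\tilde\tau)\big)+O^*(\alpha).$$
2. *If $G$ is guarded by $\ell$, it is constant on every $\ell$-period.*

*Proof.* The signals $S$ and $R_p$ are nondecreasing, and the weight on $s$ is $O^*(1)$. So Lemma 3 gives $F(t)-F(s)\ge t-s$. Since $F(0)=0$, we obtain $G(t)=F(t)$ and the first inequality. By (8), $\Delta F=\varphi+\Delta S+O^*(\alpha)$, which proves part 1.

For part 2, we have $R_p'\le1+\alpha|H'|$, and hence
$$F'\le\lambda v_\ell'+(\Lambda+1)|H'|+O^*(1).$$
The period starts, at some time $s_0$, with an up phase. In this phase $v_\ell'=-|H'|/(A_\ell-1)$ and $|H'|\ge1/\alpha$, so $F'<0$.

After the first pulse of the period, the total variation of $H$ within the period is $O^*(\alpha D_\ell)$ by (7). So at every time $s$ of the period after the first up phase,
$$F(s)-F(s_0)\le D_\ell\Big(-\frac{\lambda}{A_\ell-1}+(\Lambda+1)(A_\ell+1)+O^*(\alpha)\Big)<0 .$$
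Thus $F$ never exceeds $F(s_0)$ during the period. ∎

### 6.3 Logic and Memory

Let $\psi(x)=\min((x-1)_+,1)$. A gate *carries the bit $\sigma$ at time $p$* in a window if, for all $\tau\ge p$ in that window, its increment between $p$ and $\tau$ is $\sigma\psi(\tau-p)+O^*(\alpha)$.

*Address bits.* Take the standard gate guarded by $\ell$, with waveform $\psi$ and no data. By Lemma 4, it carries $\mathbf 1\{\beta_\ell=0\}$ at time $0$ in every window.

*OR and AND.* Suppose that $S_1,S_2$ carry $\sigma_1,\sigma_2$ at time $p$ in some window. For $\vartheta\in\{1,2\}$, take data $S_1+S_2$ and waveform
$$-\vartheta\,\psi(\tau-p+1)+\psi(\tau-p-2).$$
Up to $O^*(\alpha)$, the input is at its running maximum at time $p$. It then falls by $\vartheta$ and rises by $\sigma_1+\sigma_2$. At time $p+2$, its distance to the running maximum is $(\vartheta-\sigma_1-\sigma_2)_+$, which is either $0$ or at least $1$.

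The final unit rise reaches the output only in the first case. So the gate carries $\mathbf 1\{\sigma_1+\sigma_2\ge\vartheta\}$ at time $p+2$. Taking $S_1=S_2$ gives a delay, which lets us synchronize bits.

**Lemma 5 (memory).** *Given a gate $S$, a level $\ell<n$ and a time $p$, one can add three gates with the following property. For every prefix $\pi\in\{0,1\}^\ell$, if $S$ carries $\sigma$ at time $p$ in window $\pi01\cdots1$, then the third gate carries $\sigma$ at time $p$ in window $\pi11\cdots1$.*

*Proof.* Let $t_1$ and $t_2$ be the starts of these two windows. The first window ends at a time $t_*$ at which an $\ell$-period begins, and this period contains the second window. By Proposition 3, up to $O^*(\alpha)$,
$$t_*-t_1=T_1:=2c_\ell-\Sigma,\qquad t_2-t_*=T_2:=(A_\ell+1)c_\ell+\Sigma,$$
where $\Sigma=\sum_{\ell<j<n}(10+A_j)c_j<c_\ell$. These values do not depend on $\pi$. Set
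$$\zeta=\frac{T_1-p}{T_2+p+2}.$$
Then $0<\zeta<1$ and $1/\zeta=O(n)$.

The first gate $G$ is standard and guarded by $\ell$, with data $\zeta S$ and waveform $\min(\tau,p)$. The second gate $B$ has input $G-s+(1+\zeta)Y_\ell$. The signal $Y_\ell$ is constant on $[t_1,t_*]$, and it has slope $1+O^*(\alpha)$ during the $\ell$-period.

All the identities that follow hold up to $O^*(\alpha)$. By Lemma 4, the input of $B$ is at its running maximum at time $t_1+p$. From then until the end of the $\ell$-period, its increment is
$$\zeta\sigma\,\psi(s-t_1-p)-(s-t_1-p)+(1+\zeta)(s-t_*)_+ .$$
This is non-positive until $t_*$, and it has slope $\zeta$ afterwards. At $s=t_2+\tau$, it equals $\zeta(\tau-p-2+\sigma)$ by the choice of $\zeta$. So in the second window,
$$\Delta B=\zeta(\tau-p-2+\sigma)_+ .$$

The third gate is standard, with data $B/\zeta$ and waveform $-(\tau-p-2)_+$. Its increment in the second window is
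$$(\tau-p-2+\sigma)_+-(\tau-p-2)_+=\sigma\psi(\tau-p).\qquad∎$$

### 6.4 The Reduction

Write the formula in prenex form, with negations only on variables. For $1\le i\le n/2$, represent the $i$-th variable by the bit $\mathbf 1\{\beta_{2i-2}=0\}$, and its negation by $\mathbf 1\{\beta_{2i-1}=0\}$. The address pairs $01$ and $10$ thus encode true and false.

We construct gates $S_{n/2},\dots,S_0$ with the following property. For every $\pi\in\{01,10\}^i$, the gate $S_i$ carries in window $\pi1\cdots1$ the truth value of the formula with its first $i$ variables fixed according to $\pi$. The time at which it does so does not depend on $\pi$.

Address, OR and AND gates give $S_{n/2}$. Given $S_i$, apply Lemma 5 to it at levels $2i-2$ and $2i-1$. For $\pi\in\{01,10\}^{i-1}$, the two resulting gates carry, in window $\pi1\cdots1$, the truth values for the prefixes $\pi01$ and $\pi10$. We let $S_{i-1}$ be their OR or their AND, according to the $i$-th quantifier.

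The gate $S_0$ carries the truth value of the formula at some time $p$ in the last window. This window starts at $t+O^*(\alpha)$, where $t=\sum_{j<n}(10+A_j)c_j$.

Add a final standard gate $G$, with data $S_0$ and waveform $-\frac12\psi(\tau-p+1)$. On the interval $[t+p+1,\,t+p+2]$:

- if the formula is true, then $G$ increases by $\frac12+O^*(\alpha)$;
- if it is false, then $G-F\ge\frac12-O^*(\alpha)$ throughout.

Now replace $v$ by the probe signal. The running maximum is $1$-Lipschitz for the uniform norm, so all inputs and outputs change by $O^*(\alpha)$. The resulting circuit is cooperative and has polynomial encoding length.

Apply Proposition 2 with $\eta=1/10$. The DLN satisfies (A1) and (A2$_2$), and the coordinate of $G$ is active at some time in $[t+p+2,\,t+p+3]$ if and only if the formula is true. ∎

## 7 Conclusion

Incremental learning with anti-correlated features remains short and predictable after one arbitrary feature is added, because every increase of the exceptional coordinate after the first requires a permanently active set to grow. A second arbitrary feature already allows exponentially many jumps and PSPACE-hard prediction.

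Our examples are very ill-conditioned, and the limit $\varepsilon\to0$ is taken for fixed data. We do not know whether a bounded condition number restores a polynomial number of jumps for each fixed $m$. The sharp constant in $N_1(d)=\Theta(d^2)$ is also open.

## Appendix A. Proof of Proposition 1

*Uniqueness.* Two solutions satisfy
$$\tfrac12\,\mathrm d\langle z-\tilde z,M(z-\tilde z)\rangle=\langle w-\tilde w,\mathrm dz-\mathrm d\tilde z\rangle=-\langle w,\mathrm d\tilde z\rangle-\langle\tilde w,\mathrm dz\rangle\le0 .$$

*Existence.* Given $w(s_0)\ge0$, define $\theta$ by (2). Then $\nabla f(\theta)$ is non-negative wherever $w(s_0)$ vanishes, and it is zero on $\operatorname{supp}\theta$. Follow $z'=\theta$ and $w'=\nabla f(\theta)$ until a positive coordinate $w_i$ reaches $0$. Both (1) and (2) hold up to that time.

At that time, $\theta$ is still feasible in (2) and $\partial_if(\theta)<0$. The new minimizer therefore has a strictly smaller loss. Each value of $\theta$ is determined by its support $I$, through $\theta_I=M_{II}^{-1}r_I$. So no support repeats, and the construction ends after finitely many steps.

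*Convergence.* We use the time variable $s$. Set $w_i^{(\varepsilon)}=\log\theta_i^{(\varepsilon)}/\log\varepsilon$ and $z^{(\varepsilon)}=\int_0^s\theta^{(\varepsilon)}$. Then
$$w^{(\varepsilon)}=w^{(\varepsilon)}(0)-sr+Mz^{(\varepsilon)},\qquad w^{(\varepsilon)}(0)\to k .$$
The loss is coercive and nonincreasing along the flow, so $\theta^{(\varepsilon)}$ is uniformly bounded. By the Arzelà–Ascoli theorem, $(w^{(\varepsilon)},z^{(\varepsilon)})$ has locally uniform subsequential limits.

Any such limit has $w\ge0$. Moreover, $\theta_i^{(\varepsilon)}=\varepsilon^{w_i^{(\varepsilon)}}$ tends to $0$ locally uniformly where $w_i>0$. So the limit solves (1), and $\theta^{(\varepsilon)}\to\theta$ weakly in $L^2(0,S)$ for every $S$.

We also have
$$\int_0^S\langle\theta^{(\varepsilon)},M\theta^{(\varepsilon)}-r\rangle=-\frac{1}{\log\frac1\varepsilon}\Big[\sum_i\theta_i^{(\varepsilon)}\Big]_0^S\longrightarrow0=\int_0^S\langle\theta,M\theta-r\rangle .$$
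Thus the $M$-weighted $L^2$ norms converge, and the convergence is strong. Since $f(\theta^{(\varepsilon)})$ is monotone, it converges to $f(\theta)$ locally uniformly inside each plateau. There, every limit point of $\theta^{(\varepsilon)}$ is feasible in (2) and has the optimal loss, so it equals $\theta$. ∎

## Appendix B. Proof of Proposition 2

Let $q$ be the number of gates. Let $\gamma>0$ be small and set $\delta=\gamma^3$. In this proof, the constants in $O(\cdot)$ are independent of $\gamma$. They are at most exponential in a polynomial of the input length, so $\gamma$ can be chosen with polynomially many bits.

*Step 1: the matrix.* Regard $(h,L,U,G)$ as independent unknowns. Define $x_i$ by the first equation in (3), and $F_j$ by its formula. Set
$$w_h=h+\sum_i\mu_i(x_i-x_i(0)),\qquad w_{L_i}=\mu_ix_i,\qquad w_{U_i}=\mu_i(W_i-x_i),\qquad w_{G_j}=\delta^j(G_j-F_j).$$
These expressions have the form $k-sr+Az$, with $k\ge0$ and $k_h=0$. The block of $A$ on $(h,L,U)$ is symmetric, with quadratic form $h^2+\sum_i\mu_i(h+L_i-U_i)^2$.

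We obtain $M$ from $A$ by three changes.

1. Add $\gamma$ to the diagonal entries of the regulators.
2. Copy the off-diagonal entries of each gate's row into its column.
3. Add a coordinate $\chi$, with $k_\chi=r_\chi=0$, $M_{\chi\chi}=1$ and $M_{\chi h}=0$. All other entries in its row and column equal $\delta^{q+1}$.

The matrix $M$ is symmetric and satisfies part 3, with additional coordinates $h$ and $\chi$. Its block on $(h,L,U)$ is at least $\gamma I$. After scaling the row and column of gate $j$ by $\delta^{-j/2}$, the diagonal entries outside this block equal $1$, and the off-diagonal entries outside it are $O(\gamma^{3/2})$. So $M\succ0$ for small $\gamma$.

*Step 2: approximation.* For now, leave $h$ and $\chi$ unconstrained and impose $w_h=w_\chi=0$. Eliminating them gives an instance of (1) whose matrix is a Schur complement of $M$. By Proposition 1, it has a piecewise linear solution $(\tilde L,\tilde U,\tilde G)$.

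Let $B=O(1)$ bound the regulators and outputs of the circuit on $[0,T]$. We work on the largest interval $[0,T_0]\subset[0,T]$ on which $\tilde L,\tilde U,\tilde G\le B+1$.

Define $\tilde h$ from $\tilde L,\tilde U$ by (4), and define $\tilde x_i$ and $\tilde F_j$ from $\tilde h,\tilde L,\tilde U,\tilde G$. Both identities in (3) then hold for these variables. The two eliminated coordinates equal $\tilde h+O(\delta)$ and $O(\delta^{q+1})$. Therefore
$$\frac{w_{L_i}}{\mu_i}=\tilde x_i+O(\gamma),\qquad\frac{w_{U_i}}{\mu_i}=W_i-\tilde x_i+O(\gamma),\qquad\frac{w_{G_j}}{\delta^j}=\tilde G_j-\tilde F_j+O(\gamma).\tag{9}$$

Let $e=x-\tilde x$. By (3), (9) and complementarity,
$$\begin{aligned}
\tfrac12\,\mathrm d\Big[\sum_i\mu_ie_i^2+(h-\tilde h)^2\Big]&=\sum_i\mu_ie_i\,\mathrm d\big(L_i-U_i-\tilde L_i+\tilde U_i\big)\\
&\le O(\gamma)\sum_i\mathrm d\big(L_i+U_i+\tilde L_i+\tilde U_i\big).
\end{aligned}$$
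Hence $e$, $h-\tilde h$ and $(L-U)-(\tilde L-\tilde U)$ are $O(\sqrt\gamma)$.

By (5), $x_i$ is $O(1)$-Lipschitz. So $[0,T_0]$ splits into $O(1)$ intervals, on each of which either $x_i\ge W_i/3$ or $x_i\le2W_i/3$. In the first case $L_i$ and $\tilde L_i$ are constant, and in the second case $U_i$ and $\tilde U_i$ are. Summing increments shows that $L-\tilde L$ and $U-\tilde U$ are each $O(\sqrt\gamma)$.

By (9) and the formula for one-dimensional reflection, $\tilde G_j$ is the running maximum of $(\tilde F_j+O(\gamma))_+$. Induction on $j$ then shows that $\tilde F_j-F_j$ and $\tilde G_j-G_j$ are $O(\sqrt\gamma)$.

For small $\gamma$, all these errors are below $\min(1,\eta)/3$. The bound $B+1$ is thus never reached, so $T_0=T$. By (9), $w_{G_j}>0$ wherever $G_j-F_j>\eta$.

*Step 3: positivity.* Add $\nu_hs$ and $\nu_\chi s$ to the two unconstrained coordinates. Replace $r$ by $r+M\nu$, where $\nu$ has these two entries and is zero elsewhere. This leaves $w$ unchanged.

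Choose $\nu_h$ large, and then $\nu_\chi$ much larger. The two coordinates become increasing, so we have the solution of the full problem (1). The new $r$ is positive, because $M_{hh}>0$, $M_{h\chi}=0$ and $M_{i\chi}>0$ for all $i\ne h$. By Cramer's rule, the slopes to be dominated have polynomial bit length, so $\nu$ can be chosen with polynomial bit length too.

Finally, replace $k$ by $k+r>0$. This delays the solution by exactly one unit of time, which gives parts 1 and 2.

If there are no timers and every input has a positive weight on $s$, the gate rows already have $r>0$ in Step 1. The same argument then applies without $h$ and $\chi$. ∎
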